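\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{frontmatter}

\title{On Sharp Distance Thresholds for Bicluster Editing and\\ Manufacturing Cell Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work determines how far apart two vertices can be and still be forced into one bicluster in the Bicluster Graph Editing Problem (BGEP), or into one cell in the Manufacturing Cell Formation Problem (MCFP). Pinheiro et al.\ showed that, under unit editing costs, two vertices at distance at least four are separated by some optimal BGEP solution. We extend their theorem to arbitrary positive costs. For each $D\ge4$ we characterize the least ratio $\lambda_D$ between addition and deletion costs that guarantees an optimal solution separating all pairs at distance at least $D$. For odd $D$, the case that governs variable fixing, we prove that $\lambda_D=\sec(2\pi/(D+1))-1$. We also prove that $\lambda_4=1$ and $\lambda_6=1/2$, and we determine the other even thresholds within a factor $1+O(D^{-2})$. The same numbers are the exact thresholds for the unrestricted MCFP, with the grouping efficacy in the role of the cost ratio. For example, when the optimal efficacy exceeds $\sqrt2-1$, a product and a machine of an optimal cell are at distance at most five, and no smaller constant has this property. For unit costs, we give a stronger rule that also fixes variables at distance three.
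\end{abstract}

\end{frontmatter}

\section{Introduction}

The input of the Bicluster Graph Editing Problem (BGEP) is a bipartite graph $G=(U,V,E)$. A \emph{solution} is a partition of $U\cup V$ into \emph{biclusters}, each of which is a single vertex or meets both $U$ and $V$. Edges between different biclusters are deleted, and non-edges inside a bicluster are added; by a \emph{non-edge} we always mean a pair of $U\times V$ that is not in $E$. Each operation has a positive cost, and a solution of least total cost is sought. In the classical version all costs are $1$.

Pinheiro, Martins, Protti, Ochi, Simonetti and Subramanian \cite[Theorem~1]{Pinheiro} proved the following result for unit costs: if the distance $d(a,b)$ between two vertices of $G$ is at least $4$, then some optimal solution separates $a$ from $b$. They used it to fix variables and to generate cuts in an integer program. They also observed that the BGEP has the same feasible solutions as the Manufacturing Cell Formation Problem (MCFP).

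Their theorem fails when additions are cheaper than deletions. For example, let $G$ be a path with five vertices, let deletions cost $1$, and let additions cost $\lambda<1/2$. A single bicluster costs $2\lambda<1$, and every other solution deletes an edge. Hence the only optimal solution joins two vertices at distance $4$. Cheap additions are precisely what arises in the MCFP: an instance with optimal grouping efficacy $\mu^*$ behaves like a BGEP instance with addition cost $\mu^*\le1$.

Amit \cite{Amit} showed that the BGEP is $\mathcal{NP}$-hard. Data reduction for unit costs was studied by Guo et al.\ \cite{Guo} and by Lafond \cite{Lafond}, who obtained a kernel with $4.5k$ vertices for $k$ edits; these rules rely on vertices with equal neighborhoods. Weighted versions were considered by Sun et al.\ \cite{Sun} and by Veldt et al.\ \cite{VWG}. Bastos et al.\ \cite{Bastos} gave a distance rule for cluster editing of general graphs with unit costs. The MCFP is $\mathcal{NP}$-hard as well \cite{BBB}, and Bychkov and Batsyn \cite{BB} solve it exactly through the linearization of Dinkelbach \cite{Dinkelbach}. We know of no distance rule for the BGEP beyond that of \cite{Pinheiro}, and of none for the MCFP.

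Our proofs start from known ideas. The fact that every cut of an optimal cluster must be dense is standard for the constant Potts model and for LambdaCC \cite{Traag,VGW}. Cutting along distance layers, and certifying by a multicommodity flow that all cuts are dense, are familiar from the work of Leighton and Rao \cite{LR}. These ideas lead to an extremal problem on layer sizes, whose solution is the main part of this work.

The contributions are organized as follows. In Section~\ref{sec:bgep}, we prove a sharp distance theorem for all cost ratios (Theorem~\ref{thm:main}). It implies that, if every addition costs at least $\lambda$ times as much as every deletion, then a single optimal solution separates all $a\in U$ and $b\in V$ whose distance exceeds
\begin{equation}\label{eq:Delta}
\Delta(\lambda)=2\left\lceil\frac{\pi}{\arccos\frac1{1+\lambda}}\right\rceil-3 ,
\end{equation}
and that this value is best possible for every $\lambda>0$. The theorem of \cite{Pinheiro} follows from the case $\lambda=1$, $D=4$ of Theorem~\ref{thm:main}, and we strengthen that case further in Proposition~\ref{prop:unit}. In Section~\ref{sec:mcfp}, we show that the same thresholds are valid and sharp for the MCFP, and we treat minimum cell sizes. Section~\ref{sec:concl} closes the paper.

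\section{Distance Thresholds for the BGEP}\label{sec:bgep}

For $\lambda>0$, a \emph{$\lambda$-instance} is one in which every deletion costs at most $1$ and every addition costs at least $\lambda$. After scaling, every instance is a $\lambda$-instance for some $\lambda$. It is \emph{uniform} if these costs are exactly $1$ and $\lambda$. Throughout this section,
\[
p=\frac{\lambda}{1+\lambda}.
\]
The \emph{diameter} of a bicluster $B$ is the diameter of the subgraph $G[B]$ of the input graph, and is infinite if $G[B]$ is disconnected. It is an upper bound on $d(a,b)$ for all $a,b\in B$.

\subsection{The Distance Theorem}

Let $D\ge3$. For a vector $n=(n_0,\dots,n_D)$ of positive reals, define
\begin{equation}\label{eq:pD}
c_i=\sum_{\substack{j\le i<l\\ l-j\text{ odd}}}n_jn_l\quad(0\le i<D),\qquad
\rho(n)=\min_{0\le i<D}\frac{n_in_{i+1}}{c_i},\qquad
p_D=\sup_n\rho(n).
\end{equation}
We call $n_in_{i+1}/c_i$ the \emph{$i$-th ratio} of $n$. It is at most $1$, and it does not change when all entries with indices of one parity are multiplied by a positive constant. Removing the last entry of a vector cannot decrease the remaining ratios, so $p_{D+1}\le p_D$.

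\begin{theorem}\label{thm:main}
Let $D\ge3$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] If $p\ge p_D$, then any solution of a $\lambda$-instance can be refined, in polynomial time and without increasing its cost, so that all biclusters have diameter less than $D$. In particular, one optimal solution separates all pairs $a,b$ with $d(a,b)\ge D$. If $p>p_D$, then all biclusters of every optimal solution have diameter less than $D$.
\item[(b)] If $p<p_D$, then there is a uniform $\lambda$-instance whose unique optimal solution places two vertices at distance $D$ in the same bicluster.
\item[(c)] If $D$ is odd, then
\[
p_D=1-\cos\frac{2\pi}{D+1}.
\]
Moreover, $p_4=1/2$, $p_6=1/3$, and for every even $D\ge6$,
\[
\cos^2\frac{\pi}{D+1}\left(1-\cos\frac{2\pi}{D+1}\right)\ \le\ p_D\ \le\ 1-\cos\frac{2\pi}{D+1}.
\]
\end{enumerate}
\end{theorem}

For $D\ge4$ put $\lambda_D=p_D/(1-p_D)$, so that $p\ge p_D$ if and only if $\lambda\ge\lambda_D$. For odd $D$ this gives $\lambda_D=\sec\frac{2\pi}{D+1}-1$. Table~\ref{tab:values} lists some values. Parts (a) and (b) are proved in Section~\ref{sec:ab}, and part (c) follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

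\begin{table}[hbt]
\centering
\begin{tabular}{ccccccc}
\toprule
$D$ & $4$ & $5$ & $6$ & $7$ & $9$ & $11$\\
\midrule
$\lambda_D$ & $1$ & $1$ & $1/2$ & $\sqrt2-1\approx0.414$ & $\sqrt5-2\approx0.236$ & $2/\sqrt3-1\approx0.155$\\
\bottomrule
\end{tabular}
\caption{Least cost ratio for which vertices at distance $D$ can always be separated.}\label{tab:values}
\end{table}

\subsection{Reduction to Layer Sizes}\label{sec:ab}

To \emph{split} a bicluster $B$ along a nonempty proper subset $S$ is to replace it by $S$ and $B\setminus S$. A piece contained in $U$ or in $V$ is then broken into single vertices, at no cost. We write $e$ and $f$ for the numbers of edges and non-edges between $S$ and $B\setminus S$. In a $\lambda$-instance, the split increases the cost by at most $e-\lambda f$. Note that $e\le\lambda f$ is equivalent to $e\le p(e+f)$.

The parameter $r$ in the next lemma is needed only in Section~\ref{sec:size}.

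\begin{lemma}\label{lem:split}
Let $p\ge p_D$, let $r\ge0$ be an integer, and let $a,b\in B$ be at finite distance at least $D+2r$ in $G[B]$. Then some ball $S$ of $G[B]$ with center $a$ and radius between $r$ and $r+D-1$ satisfies $e\le\lambda f$. The inequality is strict if $p>p_D$.
\end{lemma}

\begin{proof}
Let $L_j$ be the set of vertices at distance $j$ from $a$ in $G[B]$, and put $n_j=|L_{r+j}|>0$ for $0\le j\le D$. By \eqref{eq:pD}, there is an index $i<D$ with $n_in_{i+1}\le p_Dc_i$. Let $S=L_0\cup\dots\cup L_{r+i}$. Every edge between $S$ and $B\setminus S$ joins $L_{r+i}$ to $L_{r+i+1}$, so $e\le n_in_{i+1}$. Layers whose indices have different parities lie in different parts of $G$, so $e+f\ge c_i>0$. Hence $e\le p_D(e+f)$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $B$ be a bicluster of diameter at least $D$. If $G[B]$ is disconnected, split $B$ along a component. Then $e=0$, and $f\ge1$ because the complete bipartite graph on $B$ is connected. Otherwise, split $B$ along the ball given by Lemma~\ref{lem:split} with $r=0$, which can be found by breadth-first search. In both cases the cost does not increase, and it decreases if $p>p_D$. Every split increases the number of biclusters, so the process ends after fewer than $|U|+|V|$ splits.
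\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $n$ with $\rho(n)>p$. Since $\rho$ is continuous and invariant under scaling, we may assume that $n$ is integral. Let $G$ consist of disjoint stable sets $L_0,\dots,L_D$ with $|L_i|=n_i$, together with all edges between consecutive sets. The parts $U$ and $V$ are the unions of the even and of the odd layers. The distance from $L_0$ to $L_D$ is $D$, so it suffices to show that the solution with one bicluster is the only optimal one.

For each $v\in L_j$ and $v'\in L_l$ with $j<l$ and $l-j$ odd, send one unit of flow from $v$ to $v'$, divided evenly among the shortest paths. The edges between $L_i$ and $L_{i+1}$ carry $c_i$ units in total. The flow is invariant under permutations within layers, so each of these edges carries $c_i/(n_in_{i+1})<1/p$ units.

Consider any other solution. Suppose that it separates the ends of $e$ edges and of $f$ non-edges. As $G$ is connected, $e\ge1$. Each of the $e+f$ separated pairs sends its whole unit through the $e$ deleted edges. Thus $e+f<e/p$, that is, $e>\lambda f$. This solution therefore costs $e-\lambda f>0$ more than the single bicluster.
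\end{proof}

\subsection{Upper Bounds on the Thresholds}

The idea is to represent the layers by consecutive arcs of a half circle, in such a way that any two consecutive arcs together cover at least a fixed angle.

\begin{lemma}\label{lem:upper}
For every $D\ge3$ we have $p_D\le1-\cos\frac{2\pi}{D+1}$. In addition, $p_4\le1/2$ and $p_6\le1/3$.
\end{lemma}

\begin{proof}
Fix a positive vector $n$, scaled so that its even entries and its odd entries (those with even and odd indices) each sum to $1$. Write
\[
\rho(n)=1-\cos\theta=2\sin^2(\theta/2),\qquad 0<\theta\le\pi/2 .
\]
We must show that $(D+1)\theta\le2\pi$.

Let $\alpha_i$ and $\beta_i$ be the sums of the even and of the odd entries with index at most $i$, and put $w_i=1-\alpha_i-\beta_i$. Then $1=w_{-1}>w_0>\dots>w_D=-1$ and $n_i=w_{i-1}-w_i$. Also,
\[
c_i=\alpha_i(1-\beta_i)+\beta_i(1-\alpha_i)=\frac{1-w_i^2}{2}+\frac{(\alpha_i-\beta_i)^2}{2}.
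\]
Since $n_in_{i+1}\ge\rho(n)c_i$, we obtain
\begin{equation}\label{eq:corner}
(w_{i-1}-w_i)(w_i-w_{i+1})\ge(1-w_i^2)\sin^2(\theta/2)\qquad(0\le i<D).
\end{equation}
Let $\varphi_i=\arccos w_i$, so that $0=\varphi_{-1}<\varphi_0<\dots<\varphi_D=\pi$. Fix $i$, and write $\varphi_{i\pm1}=\psi\pm\delta$ with $0<\delta\le\pi/2$. From $w_{i-1}+w_{i+1}=2\cos\psi\cos\delta$ and $w_{i-1}w_{i+1}=\cos^2\psi-\sin^2\delta$ we get
\[
(w_{i-1}-w_i)(w_i-w_{i+1})=(1-w_i^2)\sin^2\delta-(w_i\cos\delta-\cos\psi)^2 .
\]
As $|w_i|<1$, comparison with \eqref{eq:corner} gives $\delta\ge\theta/2$. Therefore
\begin{equation}\label{eq:angle}
\varphi_{i+1}-\varphi_{i-1}\ge\theta\qquad(0\le i<D).
\end{equation}

\medskip\noindent{\bf Case 1: $D$ is odd.} Adding \eqref{eq:angle} over $i=0,2,\dots,D-1$ gives $\pi\ge(D+1)\theta/2$.

\medskip\noindent{\bf Case 2: $D=2k$.} Adding \eqref{eq:angle} from each end gives
\[
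\varphi_{2j-1}\ge j\theta\quad\text{and}\quad\varphi_{2j}\le\pi-(k-j)\theta\qquad(0\le j\le k).
\]
In particular $k\theta<\pi$, and $n_{2j}=\cos\varphi_{2j-1}-\cos\varphi_{2j}\le\cos j\theta+\cos(k-j)\theta$. The even entries sum to $1$, so
\[
1\le2\sum_{j=0}^k\cos j\theta=1+\frac{\sin\bigl((k+\frac12)\theta\bigr)}{\sin(\theta/2)}.
\]
Hence $\sin((k+\frac12)\theta)\ge0$. Since $0<(k+\frac12)\theta<5\pi/4$, it follows that $(k+\frac12)\theta\le\pi$, as required.

\medskip
It remains to prove the two special bounds. For even $D$, the first and last ratios are $n_1$ and $n_{D-1}$. If $D=4$ they sum to $1$, so $\rho(n)\le1/2$. If $D=6$ and $\rho(n)>1/3$, then $n_1,n_5>1/3$ and so $n_3<1/3$. Consequently
\[
\alpha_2>3n_2n_3>c_2=\alpha_2+n_1(1-2\alpha_2),
\]
which means that $n_0+n_2=\alpha_2>1/2$. By symmetry $n_4+n_6>1/2$, a contradiction.
\end{proof}

\subsection{Lower Bounds on the Thresholds}

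\begin{lemma}\label{lem:lower}
Let $h=\pi/(D+1)$. Then $p_D\ge2\sin^2h$ for odd $D\ge3$, and $p_D\ge2\sin^2h\cos^2h$ for even $D\ge6$. In addition, $p_4\ge1/2$ and $p_6\ge1/3$.
\end{lemma}

\begin{proof}
We use symmetric vectors ($n_i=n_{D-i}$) in which $n_0=n_D=0$ and all other entries are positive. Replace the two zeros by $\varepsilon$ and let $\varepsilon\to0$. The \emph{inner ratios}, those with $1\le i\le D-2$, converge to their values at $\varepsilon=0$. The other two converge to the \emph{end ratio} $n_1/(n_1+n_3+\cdots)$. Hence $p_D$ is at least the minimum of the inner ratios and the end ratio.

The vector $(0,1,1,1,1,1,0)$ has end ratio $\frac13$ and inner ratios $\frac12,\frac13,\frac13,\frac12$, so $p_6\ge1/3$. The bound $p_4\ge p_5\ge1/2$ will follow from Case~1.

In both cases below we put $n_i=u_{i-1}-u_{i+1}$ for a sequence with $u_{-1}=u_0=M$ and $u_D=u_{D+1}=-M$. The sums in \eqref{eq:pD} then telescope. The end ratio is $n_1/(2M)$, and
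\begin{equation}\label{eq:tele}
c_i=(M-u_{i+1})(M+u_i)+(M-u_i)(M+u_{i+1})=2(M^2-u_iu_{i+1}).
\end{equation}

\medskip\noindent{\bf Case 1: $D$ is odd.} Let $u_{2j}=u_{2j+1}=\cos((2j+1)h)$ and $M=\cos h$. Then
\[
n_{2j-1}=n_{2j}=2\sin h\,\sin(2jh),
\]
and this vector has the required form. By \eqref{eq:tele},
\[
c_{2j-1}=2\sin^2(2jh),\qquad c_{2j}=2\sin(2jh)\sin((2j+2)h).
\]
Thus every inner ratio equals $2\sin^2h$. So does the end ratio $\sin h\sin2h/\cos h$.

\medskip\noindent{\bf Case 2: $D\ge6$ is even.} Put
\[
H=\cos h,\qquad\sigma=\sin\tfrac h2,\qquad\kappa=\cos\tfrac h2,\qquad\eta=\sigma^2/H^2,\qquad t_i=(i+\tfrac12)h .
\]
Note that $1-H=2\eta H^2$ and $H\ge\cos(\pi/7)>0.9$. Define
\[
u_i=\cos t_i-(-1)^i\frac{\sigma}{2H^2}\sin2t_i\qquad(-1\le i\le D+1).
\]
Then $u_{-1}=u_0=M$ with $M=\kappa(1-\eta)$, and $u_{D-i}=-u_i$ because $t_{D-i}=\pi-t_i$. Moreover,
\[
n_i=2\nu_i\sin h,\qquad\text{where}\quad\nu_i=\sin t_i-(-1)^i\frac\sigma H\cos2t_i .
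\]
We have $\nu_0=\nu_D=0$. For $0<i<D$ we have $\sin t_i\ge\sin\frac{3h}2=\sigma(1+2H)>\sigma/H$, so $\nu_i>0$.

Since $\nu_1=2\sigma(2H-1)(H+1)$ and $M=\kappa(2H-1)(H+1)/(2H^2)$, the end ratio is
\[
\frac{\nu_1\sin h}{M}=4(1-H)H^2\ge2(1-H^2)H^2=2\sin^2h\cos^2h .
\]

Now let $1\le i\le D-2$. By \eqref{eq:tele}, it suffices to prove that
\begin{equation}\label{eq:goal}
\nu_i\nu_{i+1}\ge H^2(M^2-u_iu_{i+1}).
\end{equation}
Put $t=(i+1)h$ and $z=(-1)^i\cos t$, so that $|z|<H$. As $t_i=t-h/2$ and $t_{i+1}=t+h/2$, the addition formulas give
\begin{gather*}
\sin t_i\sin t_{i+1}=\sin^2t-\sigma^2,\qquad \cos2t_i\cos2t_{i+1}=H^2-\sin^22t,\\
\cos t_i\cos t_{i+1}=\cos^2t-\sigma^2,\qquad \sin2t_i\sin2t_{i+1}=\sin^22t-\sin^2h,\\
\sin t_i\cos2t_{i+1}-\sin t_{i+1}\cos2t_i=-2\sigma\cos t\,(H+2\sin^2t),\\
\cos t_i\sin2t_{i+1}-\cos t_{i+1}\sin2t_i=4\sigma\cos t\,(\kappa^2-\sin^2t).
\end{gather*}
Substitute $\sin^2t=1-z^2$ and $\sin^22t=4z^2(1-z^2)$, and let $g(z)=1+2\eta z+\eta z^2/H^2$. We obtain
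\begin{align}
\nu_i\nu_{i+1}&=(1-z^2)\bigl(1-4\eta z(H-z)\bigr)-(1-H)(1+z)\notag\\
&=(1+z)(H-z)\bigl(1-4\eta z(1-z)\bigr),\label{eq:nu}\\
M^2-u_iu_{i+1}&=(1+z)\bigl((1-z)g(z)-\eta(1+H)\bigr).\notag
\end{align}
Now $\eta(1+H)=(1-H)g(H)\ge(1-H)g(z)$, and therefore
\begin{equation}\label{eq:uu}
M^2-u_iu_{i+1}\le(1+z)(H-z)\,g(z).
\end{equation}
Finally,
\[
1-4\eta z(1-z)-H^2g(z)=\eta\bigl(3z^2-2(2+H^2)z+2H^2(1+H)\bigr).
\]
This quadratic in $z$ is positive, because $(2+H^2)^2\le9<6H^2(1+H)$ for $0.9<H\le1$. Together with \eqref{eq:nu} and \eqref{eq:uu}, this proves \eqref{eq:goal}.
\end{proof}

Since $2\sin^2h=1-\cos2h$, the proof of Theorem~\ref{thm:main} is complete.

\subsection{Preprocessing Rules}\label{sec:pre}

The integer program of \cite{Amit}, also used in \cite{Pinheiro}, has a binary variable $y_{ij}$ for each $i\in U$ and $j\in V$, equal to $1$ when $i$ and $j$ share a bicluster.

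\begin{corollary}\label{cor:fix}
Let $\Delta(\lambda)$ be given by \eqref{eq:Delta}. In a $\lambda$-instance, the optimal value is unchanged if we fix $y_{ij}=0$ for all pairs with $d(i,j)>\Delta(\lambda)$. For every $\lambda>0$, this statement becomes false if $\Delta(\lambda)$ is replaced by a smaller number.
\end{corollary}

\begin{proof}
Let $\theta=\arccos\frac1{1+\lambda}$, so that $p=1-\cos\theta$ and $\theta<\pi/2$. In particular $\Delta(\lambda)\ge3$. By Theorem~\ref{thm:main}(c), an odd $D\ge3$ satisfies $p\ge p_D$ if and only if $(D+1)/2\ge\lceil\pi/\theta\rceil$, that is, $D\ge\Delta(\lambda)+2$. Finite distances between $U$ and $V$ are odd. Now apply part (a) with $D=\Delta(\lambda)+2$ and part (b) with $D=\Delta(\lambda)$.
\end{proof}

The cuts of \cite{Pinheiro} extend in the same way. Let $D$ be the least integer with $p\ge p_D$. For all $i,k\in U$ with $d(i,k)\ge D$ and all $j\in V$ we may impose $y_{ij}+y_{kj}\le1$, and similarly for pairs in $V$. By Theorem~\ref{thm:main}(a), one optimal solution satisfies all these cuts and all the fixings at once.

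For unit costs, Corollary~\ref{cor:fix} shows that distance alone cannot fix more variables than the rule of \cite{Pinheiro}. Considering disjoint paths does fix more.

\begin{proposition}\label{prop:unit}
If $\lambda\ge1$, then every $\lambda$-instance has an optimal solution in which any two vertices of a bicluster $B$ satisfy the following. If they lie in the same part, they have a common neighbor in $B$. If they form a non-edge, they are joined by two internally disjoint paths of length three in $G[B]$.
\end{proposition}

\begin{proof}
Take an optimal solution with as many biclusters as possible. Let $B=X\cup Y$ be a bicluster, with $X\subseteq U$ and $Y\subseteq V$ nonempty. Every vertex of $B$ is adjacent to more than half of the opposite side of $B$. Otherwise, splitting it off would give $e\le f$, and hence an optimal solution with more biclusters. This proves the first claim.

Let $i\in X$ and $j\in Y$ be nonadjacent, with neighborhoods $N_i$ and $N_j$ in $G[B]$. Since $|N_i|>|Y|/2\ge(|N_i|+1)/2$, we have $|N_i|\ge2$, and likewise $|N_j|\ge2$. By the first claim, each vertex of $N_i$ has a neighbor in $N_j$, and conversely. Hence no single vertex covers all edges between $N_i$ and $N_j$. By K\H{o}nig's theorem two of these edges are disjoint, and they yield the two paths.
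\end{proof}

Thus, for unit costs, we may keep all cuts of \cite{Pinheiro} and fix $y_{ij}=0$ for every non-edge $ij$ whose ends are not opposite vertices of a $6$-cycle. This includes every variable fixed in \cite{Pinheiro}. In a graph without $6$-cycles, it fixes the variables of all non-edges.

\section{Application to the MCFP}\label{sec:mcfp}

In the MCFP, $U$ is a set of products, $V$ is a set of machines, and an edge records that a product is processed on a machine. Let $m=|E|\ge1$. A solution is a partition of $U\cup V$ into \emph{cells}, and the objective is to maximize the \emph{grouping efficacy}
\[
\mu=\frac{m-N_1^{out}}{m+N_0^{in}},
\]
where $N_1^{out}$ counts the edges between cells and $N_0^{in}$ counts the non-edges inside cells. The optimal value is denoted by $\mu^*$.

\subsection{Cells of Unrestricted Size}

In the unrestricted version of \cite{Pinheiro}, a cell may contain only products or only machines. We regard such a cell as broken into single vertices, which does not affect $\mu$. Cells and biclusters are then the same objects.

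\begin{theorem}\label{thm:mcfp}
Let $D\ge4$, and consider the unrestricted MCFP.
\begin{enumerate}
\item[(a)] Any solution with efficacy at least $\lambda_D$ can be refined, in polynomial time and without decreasing its efficacy, so that all cells have diameter less than $D$. If $\mu^*>\lambda_D$, then all cells of every optimal solution have diameter less than $D$.
\item[(b)] For every rational $\lambda$ with $0<\lambda<\lambda_D$, there is an instance with $\mu^*=\lambda$ in which every optimal solution places two vertices at distance $D$ in the same cell.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let the current solution have efficacy $\mu\ge\lambda_D$ and a cell of diameter at least $D$. The proof of Theorem~\ref{thm:main}(a), with $\lambda=\mu$, provides a split with $e\le\mu f$, and with $e<\mu f$ if $\mu>\lambda_D$. The split lowers the numerator of the efficacy by $e$ and the denominator by $f$, and the denominator remains at least $m$. So the efficacy does not decrease, and it increases if $\mu>\lambda_D$. Repeat as long as such a cell exists.

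(b) Note that $\lambda<\lambda_D\le1$. Following Dinkelbach \cite{Dinkelbach}, define
\[
F(G)=\max\bigl\{(m-N_1^{out})-\lambda(m+N_0^{in})\bigr\}=(1-\lambda)m-\mathrm{opt}(G),
\]
where the maximum ranges over all solutions and $\mathrm{opt}(G)$ is the optimal cost of the uniform $\lambda$-instance on $G$. If $F(G)=0$, then $\mu^*=\lambda$, and the MCFP and this BGEP instance have the same optimal solutions.

On a disjoint union, the cost of a solution is at least the sum of the costs of its restrictions to the components, with equality if no bicluster meets two components. Hence $F$ is additive over components, and an optimal solution restricts to an optimal solution of each component. All values of $F$ are rational.

A single edge has $F=1-\lambda>0$. We claim that $F(\Pi)<0$ for the incidence graph $\Pi$ of a projective plane of sufficiently large order $q$. This bipartite graph is $(q+1)$-regular and has no $4$-cycle. Fix an integer $R\ge(1+\lambda)/\lambda$. Consider a cell with sides $X$ and $Y$, where $|X|\le|Y|$, and with $e'$ edges. Let $\delta_v$ be the degree of $v$ inside the cell. As there is no $4$-cycle,
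\[
\sum_{v\in Y}\delta_v(\delta_v-1)\le|X|^2\le|X||Y| .
\]
Every integer $\delta\ge0$ satisfies $\delta\le R+\delta(\delta-1)/R$, so $e'\le R|Y|+|X||Y|/R$. The contribution of the cell to $(m-N_1^{out})-\lambda N_0^{in}$ is therefore
\[
(1+\lambda)e'-\lambda|X||Y|\le2R|Y| .
\]
Summing over the cells gives $F(\Pi)\le\bigl(2R-\lambda(q+1)/2\bigr)|V(\Pi)|$, which is negative for large $q$.

Let $G_0$ be the graph provided by Theorem~\ref{thm:main}(b). Since rational values of both signs are available, there is a disjoint union $G$ of at least one copy of $G_0$, together with copies of a single edge or of $\Pi$, such that $F(G)=0$. Then $\mu^*=\lambda$, and every optimal solution keeps each copy of $G_0$ in one cell.
\end{proof}

Part (b) with $D=4$ or $D=5$ shows that the rule of \cite{Pinheiro} can discard all optimal solutions of the MCFP, even when $\mu^*$ is arbitrarily close to $1$. Part (a) supplies the valid replacement. Given any feasible solution, with efficacy $\ell>0$, we may fix $y_{ij}=0$ whenever $d(i,j)>\Delta(\ell)$, and add the corresponding cuts of Section~\ref{sec:pre}. The fixing applies to the unrestricted models of both \cite{Pinheiro} and \cite{BB}.

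For the $35$ standard benchmark instances, the efficacies of the unrestricted version listed in \cite{Pinheiro} are all at least $0.4397>\lambda_7$, and $30$ of them exceed $\lambda_6=1/2$. Given those values, every optimal cell has diameter at most $6$ in all $35$ instances, and at most $5$ in those $30$. In particular, $y_{ij}=0$ may always be imposed there when $d(i,j)\ge7$.

\subsection{Cells of Prescribed Minimum Size}\label{sec:size}

Suppose now that each cell must contain at least $s\ge1$ products and $s$ machines; the values $s=1$ and $s=2$ are the usual ones \cite{BB,Pinheiro}. Cells can then be forced to be disconnected, as happens when $s=2$ and $G$ is a perfect matching. Their components, however, obey nearly the same bound as before.

\begin{proposition}
Let $D\ge4$. Any feasible solution with efficacy at least $\lambda_D$ can be refined, without losing feasibility or efficacy, so that every connected component of every cell has diameter less than $D+4s-2$.
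\end{proposition}

\begin{proof}
If a cell has a component of diameter at least $D+4s-2$, apply Lemma~\ref{lem:split} with $r=2s-1$ and with $\lambda$ equal to the current efficacy. Each of the two pieces contains $r+1=2s$ consecutive vertices of a shortest path from $a$ to $b$, and hence $s$ products and $s$ machines. The split is thus feasible. As in Theorem~\ref{thm:mcfp}(a), it does not decrease the efficacy. Repeat until no such component remains.
\end{proof}

\section{Conclusions}\label{sec:concl}

The unit-cost distance theorem of \cite{Pinheiro} is the first member of a sequence of sharp thresholds, which govern both weighted bicluster editing and cell formation. We have obtained:
\begin{itemize}
\item a bound on the diameters of all biclusters at once, valid for arbitrary positive costs;
\item the exact distance $\Delta(\lambda)$ beyond which variables can be fixed, for every cost ratio $\lambda$;
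\item the same sharp thresholds for the unrestricted MCFP with the grouping efficacy objective;
\item a strictly stronger fixing rule for unit costs.
\end{itemize}

Two questions are left open. For even $D\ge8$, the threshold $p_D$ is characterized by \eqref{eq:pD} and determined within the factor $\cos^2\frac{\pi}{D+1}$, but we have no closed formula for it. Also, we have not measured the effect of the new rules on the running time of exact solvers.

\end{document}
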